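# On the Worst Case of the Bounds for the Cognitive Interference Channel with Channel State and Secrecy

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bafghi and Seyfe gave an inner and an outer bound for the state-dependent cognitive interference channel with a confidential message. We study how far these bounds can be from the truth. We find the exact capacity-equivocation region of a family of channels with a deterministic primary output. For suitable parameters, with the primary capacity much larger than the cognitive one, both users nearly reach their individual capacities at once, with perfect secrecy. The inner bound gives barely more than time sharing, and so does Marton coding with Gel'fand–Pinsker precoding over any number of letters fixed in advance. The region is thus missed by a factor approaching two. This is the largest possible factor when optimal precoding of the cognitive link already provides secrecy. We also show that the outer bound on the equivocation is not valid. We correct it in terms of the input alphabet size and the state entropy, and show that for integer parameters the correction is best possible to within six bits.

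## I. INTRODUCTION

Binning is the standard way to code against interference that the transmitter knows. Gel'fand and Pinsker (GP) proved it optimal for one receiver and a non-causally known state [2], and Marton used it for two receivers [3]. Steinberg and Shamai combined the two schemes for the state-dependent broadcast channel [4]. Lapidoth and Wang proved that the combination is optimal when one output is a function of the input and the state [5].

Somekh-Baruch, Shamai and Verdú studied the cognitive interference channel in which only the cognitive transmitter knows the state [6]. Duan and Liang treated the version in which the cognitive receiver decodes both messages [7].

Chen and Vinck observed that the same bins can serve for precoding and for secrecy [8], and Goldfeld, Cuff and Permuter improved their rate [9]. Bafghi and Seyfe brought the idea of [8] to the model of [6], with the primary receiver as the eavesdropper, and stated an inner and an outer bound [1]. Further bounds appear in [10].

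Huang, Liu and Liu recently proved that Marton's region can be smaller than the capacity region, even without a state [11]. Their proof is computer assisted. The certified gap in their explicit channel is about $2\cdot10^{-6}$ nats, and its capacity region is not determined.

In this paper we show that, with a state, binning can lose essentially everything that is to be gained over time sharing. We give a family of channels for which both the capacity-equivocation region and the binning region can be computed exactly. The ratio between them approaches two, which is the worst case under the condition of [1, Corollary 3]. The family has a deterministic primary output, so the theorem of [5] does not extend to an uninformed primary transmitter. A variant with two noisy outputs shows that the worst-case factor for the region of [4] is also exactly two.

The optimal code forwards past states. This idea goes back to Dueck [12]; see also Lapidoth and Steinberg [13]. Here it is essential that the state is forwarded uncoded, because the cognitive receiver can cancel most of the forwarded symbols but cannot afford to decode them all.

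The equivocation outer bound of [1] overlooks two known effects: channel prefixing [14], [15] and the use of the state as a key [16]. We determine, up to a constant, how large the resulting error can be. As a special case, the largest secrecy capacity against a more capable eavesdropper is half the number of input bits, up to a constant.

Section II gives the model and the channel family, Section III states the results, and Section IV concludes. The longer proofs are in the Appendices.

## II. CHANNEL MODEL

All alphabets are finite and logarithms are to base two. The channel $P_{Y_1,Y_2|X_1,X_2,S}$ is memoryless. The i.i.d. state $S^n$ and the uniform messages $W_1,W_2$ are mutually independent. Encoder 1 maps $W_1$ to $X_1^n$. Encoder 2 maps $(W_1,W_2,S^n)$ to $X_2^n$ and may randomize, as the code in [1] does. Receiver $t$ decodes $W_t$ from $Y_t^n$. All regions below consist of triples with $R_1\ge0$ and $0\le R_e\le R_2$.

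*Definition 1:* A triple $(R_1,R_2,R_e)$ is achievable if some sequence of codes has asymptotic rates at least $R_1,R_2$, vanishing average error probability, and $\liminf\frac1nH(W_2|Y_1^n)\ge R_e$. The closure of the set of achievable triples is $\mathcal C$.

Auxiliary variables range over the distributions

$$P_SP_{X_1}P_{U,V,X_2|X_1,S}P_{Y_1,Y_2|X_1,X_2,S}.\tag{1}$$

*Definition 2:* The region $\mathcal R$ of [1, Theorem 1] is the closed convex hull of the triples satisfying

$$\begin{aligned}R_1&\le I(U,X_1;Y_1)-I(U,X_1;S),\\ R_2&\le I(V;Y_2)-I(V;U,X_1,S),\\ R_e&\le\big[I(V;Y_2)-\max\{I(V;U,X_1,S),I(V;U,X_1,Y_1)\}\big]^+.\end{aligned}\tag{2}$$

The individual capacities are

$$C_1=\max\,[I(U,X_1;Y_1)-I(U,X_1;S)],\qquad C_2=\max_{X_1\text{ constant}}[I(V;Y_2)-I(V;S)].$$

To cover other binning schemes at the same time, we use a larger region.

*Definition 3:* Put

$$\Phi=I(V;Y_2)-I(V;S),\qquad \Psi=I(U,X_1;Y_1|V)-I(U,X_1;S|V).$$

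The region $\mathcal M$ is the closed convex hull of the triples satisfying

$$R_1\le C_1,\qquad R_2\le\Phi,\qquad R_1+R_2\le\Phi+\Psi.\tag{3}$$

The region $\mathcal M_k$ is obtained by applying this definition to $k$ channel uses and dividing by $k$.

We do not claim that $\mathcal M$ is achievable. It charges nothing for secrecy, and without a state it contains the Körner–Marton outer bound [3]. Appendix B shows that it contains $\mathcal R$ and the three-auxiliary region of [4].

*Definition 4 (the channel family):* Fix integers $m\ge2$ and $L\ge1$, and numbers $\alpha>0$ and $\sigma\ge0$ with $\alpha+\sigma\le1$. Put $d=m-1$.

- The state is a blank symbol $*$ with probability $1-1/L$. Otherwise it is uniform on $\mathbb F_2^{Ld}$, and we call it a burst. Let $B$ be the indicator of a burst.
- The inputs are $X_1\in\mathbb F_2^{Ld}$ and $X_2=(X_2(0),\dots,X_2(d))\in\mathbb F_2^m$.
- Receiver 1 observes $Y_1=(A,T)$, where
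$$A=\big(X_2(j)\oplus X_2(0)\big)_{j=1}^d,\qquad T=\begin{cases}X_1\oplus S,&B=1,\\ *,&B=0.\end{cases}$$
- Receiver 2 observes $B$ and a selector $Q$, which is independent of the inputs and the state. For each $j\in\{0,\dots,d\}$, with probability $\alpha/m$ we have $Q=j$, and it also observes $X_2(j)$. With probability $\sigma$ we have $Q=\mathsf s$, and it also observes $S$. Otherwise it observes nothing more.

Note that $Y_1$ is a function of the inputs and the state.

## III. MAIN RESULTS: INNER AND OUTER BOUNDS

*Theorem 1:* (capacity region) For the channels of Definition 4, $\mathcal C$ is given by

$$R_1\le d,\qquad \frac{R_2}{\alpha}+(1-\sigma)\frac{R_1}{m}\le1.\tag{4}$$

It is achieved with $I(W_2;Y_1^n)=0$ by a deterministic encoder 2 that uses only $W_2$ and the past states.

*Proof:* See Appendix A. Encoder 2 sends past bursts through $A$, which lets receiver 1 remove them from $T$. It adds one bit of its own codeword to all coordinates of $X_2$, which leaves $A$ unchanged.

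*Theorem 2:* (binning regions) For the same channels, $C_1=d$ and $C_2=\alpha$. Whatever the value of $\sigma$, both $\mathcal R$ and $\mathcal M$ are given by

$$R_1\le d,\qquad \frac{R_2}{\alpha}+\frac{R_1}{m}\le1.\tag{5}$$

Moreover, every triple in $\mathcal M_k$ satisfies

$$\frac{R_2}{\alpha}+\frac{R_1}{m}\le1+\frac{\sigma d}{m}\left[1-\Big(1-\frac1L\Big)^k\right].\tag{6}$$

*Proof:* See Appendix B.

Corollary 3 of [1] singles out the case in which precoding already provides secrecy. We need this only for the cognitive link on its own:

$$\text{some distribution attaining }C_2\text{ has }I(V;Y_1)\le I(V;S).\tag{7}$$

*Corollary 1:* (the worst-case factor is two)

(a) Every channel satisfying (7) has $\mathcal C\subseteq2\mathcal R$. If the coordinate $R_e$ is dropped, this holds for every channel.

(b) For every $k$ and $\epsilon\in(0,1)$, some channel with deterministic $Y_1$ satisfies (7) and has $\mathcal C\not\subseteq(2-\epsilon)\mathcal M_k$.

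*Proof:* (a) For $W$ independent of $S^n$, the GP converse [2] gives

$$I(W;Y^n)\le\sum_i[I(U_i;Y_i)-I(U_i;S_i)],\qquad U_i=(W,Y^{i-1},S_{i+1}^n).$$

For $(W,Y)=(W_1,Y_1)$, the variable $U_i$ determines $X_{1,i}$, which is independent of $S_i$. Hence $R_1\le C_1$. For $(W,Y)=(W_2,Y_2)$, condition on $W_1$, which fixes $X_1^n$. Hence $R_2\le C_2$.

So if $(R_1,R_2,R_e)\in\mathcal C$, a constant $V$ in (2) gives $(R_1,0,0)\in\mathcal R$. Constant $(U,X_1)$ and (7) give $(0,R_2,R_e)\in\mathcal R$. Take the midpoint. Condition (7) is not needed when $R_e=0$.

(b) The family satisfies (7), as shown in Appendix B. Take $\alpha=1/m$ and $\sigma=d/m$. By Theorem 1, $\mathcal C$ contains $(d,\rho,\rho)$, where

$$\rho=\alpha(1+\sigma d)/m.\tag{8}$$

At this point $R_2/\alpha+R_1/m=1+(d/m)^2$. On $\mathcal M_k$ the same quantity is at most $1+k/L$. Let $m$ and $L$ grow. ∎

With these parameters, $\mathcal C$ contains a perfectly secret point with $R_1=C_1$ and $R_2\ge(1-1/m)C_2$. All of $\mathcal M$ satisfies $R_1/C_1+R_2/C_2\le1+1/m$. Thus the capacity region is almost the full rectangle, while the binning region is almost the time-sharing triangle.

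*Corollary 2:* (full primary rate) For the channels of Definition 4, the largest secret rate at $R_1=C_1$ is $1+\sigma d$ times the largest one in $\mathcal M$. This ratio is unbounded over the family. If $\sigma>0$ and $L\ge2$, the optimal point lies in no $\mathcal M_k$.

*Proof:* Compare (8) with (5) and (6). ∎

*Remark 1:* The gap is already large for small alphabets. With $m=2$, $L=1$ and $\alpha=\sigma=1/2$, both $S$ and $X_1$ are single bits and $X_2$ has two bits. At $R_1=1$ the optimal secret rate is $3/8$, while binning gives $1/4$.

*Corollary 3:* (broadcast channel with state) Corollary 1(b) also holds with $|\mathcal X_1|=1$ if $Y_1$ may be noisy. Hence two is the smallest factor by which the region of [4] must be scaled to contain the private-message capacity region of every broadcast channel with state known non-causally at the transmitter.

*Proof:* See Appendix B.

We turn to the outer bound. Let

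$$\Delta=\max\,[I(X_2;Y_2|X_1,S)-I(X_2;Y_1|X_1,S)],$$

where the maximum is over (1). Inequality (15) of [1] implies $R_e\le\Delta$. This already fails for the binary channel $Y_2=X_2$, $Y_1=X_2\oplus S$ with a uniform state, where $\Delta=0$ and $R_e=1$ is achievable. The next theorem gives the largest possible failure.

*Theorem 3:* (outer bound) For every channel, every triple in $\mathcal C$ satisfies

$$R_e\le\min\left\{\log|\mathcal X_2|,\ \frac{\Delta+\log|\mathcal X_2|+H(S)}2\right\}.\tag{9}$$

Conversely, let $\ell,h,\delta$ be non-negative integers. There is a channel with $|\mathcal X_1|=1$, $|\mathcal X_2|=2^\ell$, $H(S)=h$ and $\Delta\le\delta$ on which $(0,R,R)\in\mathcal C$ for some

$$R\ge\min\{\ell,(\delta+\ell+h)/2\}-6.$$

*Proof:* See Appendix C. In the example, receiver 2 sees fixed input bits and receiver 1 sees random parities of the input.

Taking $h=\delta=0$ gives the following.

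*Corollary 4:* Consider wiretap channels without state, with $2^\ell$ inputs, in which the eavesdropper is more capable: $I(X;Y_1)\ge I(X;Y_2)$ for every input distribution. The supremum of their secrecy capacities lies between $\ell/2-6$ and $\ell/2$.

## IV. CONCLUSIONS

Under condition (7), the inner bound of [1] can be improved by a factor approaching two and by no more. Neither a common layer nor a fixed number of letters reduces this worst case. The factor refers to scaling the whole region and is approached with $C_1\gg C_2$; we make no such claim for the sum rate. The equivocation outer bound of [1] is invalid, and (9) is a replacement that is tight up to a constant in the parameters it uses.

## APPENDIX A: PROOF OF THEOREM 1

We first achieve all $R_1<d$ and $R_2<\rho$, with $\rho$ as in (8).

### A. Code Generation

Draw $\lceil2^{nR_1}\rceil$ words $x_1^n(w_1)$ of $nLd$ bits and $\lceil2^{nR_2}\rceil$ words $c^n(w_2)$ of $n$ bits. All bits are independent and uniform.

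### B. Encoding

Encoder 1 sends $x_1^n(W_1)$. Encoder 2 keeps a first-in first-out queue, initially empty. After a burst occurs, it cuts the burst into $L$ pieces of $d$ bits and appends them to the queue.

At time $i$ it removes the first piece and calls it $A_i$. If the queue is empty, it sets $A_i=0$. It sends

$$X_{2,i}=(0,A_i)\oplus c_i(W_2)\,(1,\dots,1).$$

Receiver 1 then observes this $A_i$. A piece sent at time $i$ comes from a burst at some time $j(i)<i$.

### C. Decoding

Both receivers know $B^n$, and hence the schedule of the queue. Receiver 1 recovers $X_{1,j}=T_j\oplus S_j$ for every burst $j$ that has been completely forwarded.

Receiver 2 recovers $c_i$ if $Q_i=0$. If $Q_i\in\{1,\dots,d\}$, it recovers $c_i$ when the queue was empty or $Q_{j(i)}=\mathsf s$.

Let $N_t$ be the number of codeword bits recovered by receiver $t$. Each receiver looks for the unique codeword that agrees with its recovered bits.

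### D. Error Computation

The number of queued pieces after time $i$ obeys $q_i=(q_{i-1}-1)^++LB_i$. By induction,

$$q_n=1+\max_{1\le j\le n}\sum_{i=j}^n(LB_i-1).$$

The summands are i.i.d. with mean zero, so $q_n=o(n)$ almost surely by the strong law. Thus $n/L+o(n)$ bursts are completely forwarded, and $N_1/n\to d$.

Given $B^n$, the bit $c_i$ is recovered with probability at least $\alpha/m+(\alpha d/m)\sigma=\rho$, since $j(i)\ne i$. This event depends on at most two selectors, and each selector affects at most $L+1$ such events. So $N_2$ has conditional variance $O(n)$, and $N_2\ge n\rho-o(n)$ with probability tending to one.

The recovered positions are independent of the codebooks. A wrong codeword therefore agrees with the recovered bits with probability $2^{-N_t}$. By the union bound the average error probability vanishes, and we fix good codebooks.

### E. Equivocation Computation

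The output $Y_1^n$ is a function of $(W_1,S^n)$, so $I(W_2;Y_1^n)=0$. Hence $(d,\rho,\rho)\in\mathcal C$. Setting $A_i=0$ at all times gives $(0,\alpha,\alpha)$ in the same way. Time sharing and rate reduction give all of (4).

### F. Converse

The following lemma is also the main step for Theorem 2. Consider $n$ channel uses and any finite random variable $\Omega$ such that $Q^n$ is independent of $\Omega$, the inputs and $S^n$ jointly. For a burst pattern $b$ of positive probability, put

$$a_b=H(A^n|\Omega,B^n=b),\qquad r_b=I(\Omega;S^n|B^n=b),$$
$$\Phi_b=I(\Omega;Y_2^n|B^n=b)-r_b.$$

*Lemma 1:* Let $\sigma_b=0$ if $n=1$ or $b$ contains no burst, and let $\sigma_b=\sigma$ otherwise. Then

$$\Phi_b\le n\alpha-\frac\alpha m\big[(1-\sigma_b)a_b+r_b\big].\tag{10}$$

*Proof:* Condition throughout on $B^n=b$. The $S_i$ remain independent. Let $E_i=S_i$ if $Q_i=\mathsf s$, and let $E_i$ be a new erasure symbol otherwise. If $(F,S^n)$ is independent of $Q^n$, the usual erasure argument gives

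$$I(F;E^n)=\sigma\sum_iI(F,E^{i-1};S_i)\le\sigma\sum_iI(F,S^{i-1};S_i)=\sigma I(F;S^n).\tag{11}$$

Let $O_i$ be the input bit seen by receiver 2 at time $i$, or a blank if it sees none. Then $Y_2^n$ is equivalent to $(E^n,Q^n,O^n)$. Given $E^n$, the selectors carry no further information about $(\Omega,X_2^n)$. Therefore

$$I(\Omega;Y_2^n)\le\sigma r_b+n\alpha-H(O^n|\Omega,E^n,Q^n),\tag{12}$$

by (11) and $H(O^n|Q^n)\le n\alpha$.

Write $E_{\setminus i}=(E_j)_{j\ne i}$ and

$$\Gamma=\sum_iH(X_{2,i}|X_2^{i-1},\Omega,E_{\setminus i}).$$

Then

$$\begin{aligned}H(O^n|\Omega,E^n,Q^n)&\overset{(a)}\ge\sum_iH(O_i|X_2^{i-1},\Omega,E^n,Q^n)\\&\overset{(b)}=\frac\alpha m\sum_i\sum_{j=0}^dH(X_{2,i}(j)|X_2^{i-1},\Omega,E_{\setminus i})\overset{(c)}\ge\frac\alpha m\Gamma,\end{aligned}$$

where

$(a)$ holds because $O^{i-1}$ is a function of $(X_2^{i-1},Q^n)$;

$(b)$ holds because $Q_i$ is independent of $(\Omega,X_2^n,E_{\setminus i})$, $E_i$ is erased when $Q_i=j$, and the other selectors add nothing to $E_{\setminus i}$;

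$(c)$ is subadditivity of entropy.

With (12), this yields

$$\Phi_b\le n\alpha-(1-\sigma)r_b-\frac\alpha m\Gamma.\tag{13}$$

If $n=1$ or there is no burst, $E_{\setminus i}$ is independent of $(\Omega,X_2^n)$. Then $\Gamma=H(X_2^n|\Omega)\ge a_b$, and (10) follows from $1-\sigma\ge\alpha/m$.

In the remaining case, (11) with $F=(\Omega,A^n)$ gives

$$\Gamma\ge H(X_2^n|\Omega,E^n)\ge H(A^n|\Omega,E^n)\ge a_b-I(\Omega,A^n;E^n)\ge a_b-\sigma(r_b+a_b).$$

Substitute this in (13) and use $1-\sigma\ge\alpha\ge\alpha(1+\sigma)/m$. ∎

Now take any sequence of codes with vanishing error probability. Whatever the messages are, $T^n$ has the law of $S^n$, so it is independent of $(W_1,W_2)$. It also determines $B^n$. By Fano's inequality,

$$nR_1-o(n)\le I(W_1;A^n|T^n,W_2)\le H(A^n|W_2,B^n)\le nd.$$

Apply Lemma 1 with $\Omega=W_2$, for which $r_b=0$, and average over $b$:

$$nR_2-o(n)\le I(W_2;Y_2^n)\le n\alpha-\frac\alpha m(1-\sigma)H(A^n|W_2,B^n).$$

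These two inequalities give (4). ∎

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 3

### A. Regions Contained in $\mathcal M$

Put $J_t=I(U_0,U_t;Y_t)-I(U_0,U_t;S)$. The region of [4], as restated in [5, Section II-A], is the closed convex hull of the pairs with $R_1\le J_1$, $R_2\le J_2$ and

$$R_1+R_2\le J_1+J_2-I(U_1;U_2|U_0,S)-\big[\max_tI(U_0;Y_t)-I(U_0;S)\big]^+.\tag{14}$$

In the present model we take $U_1=(U,X_1)$, with $X_1$ independent of $S$.

Let $V=(U_0,U_2)$. Then $J_1\le C_1$ and $J_2=\Phi$. The bracket in (14) is at least $I(U_0;Y_1)-I(U_0;S)$, so the right side of (14) is at most

$$\Phi+H(U_1|V,S)-H(U_1|U_0,Y_1)\le\Phi+H(U_1|V,S)-H(U_1|V,Y_1)=\Phi+\Psi.$$

Thus (3) holds. The constraints (2) imply those of [4] with $U_0$ constant, so $\mathcal R\subseteq\mathcal M$.

### B. Upper Bounds

Fix a distribution (1) for $k$ channel uses. Write $U_1=(U,X_1^k)$, and use the notation of Lemma 1 with $n=k$ and $\Omega=V$.

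The pattern $B^k$ is a function of each of $S^k$, $Y_1^k$ and $Y_2^k$. Its contribution therefore cancels in $\Phi$ and in $\Psi$. These quantities are thus the averages of their values $\Phi_b$ and $\Psi_b$ conditioned on $B^k=b$.

Condition on $B^k=b$. Since $(X_1^k,Y_1^k)$ determines $S^k$, we have $H(Y_1^k|U_1,V)\ge H(S^k|U_1,V)$. Also $H(T^k)\le H(S^k)$, since $S^k$ is uniform on the range of $T^k$. Hence

$$\Psi_b\le H(Y_1^k|V)-H(S^k|V)\le a_b+H(S^k)-H(S^k|V)=a_b+r_b.\tag{15}$$

Add the last two constraints of (3) with weights $1-\alpha/m$ and $\alpha/m$. By (10) and (15),

$$k\Big(R_2+\frac\alpha mR_1\Big)\le\Phi+\frac\alpha m\Psi\le k\alpha+\frac\alpha m\sum_bP(b)\,\sigma_ba_b.\tag{16}$$

Since $a_b\le kd$, this proves (6). For $k=1$ the sum vanishes, which gives the second inequality in (5). These linear inequalities pass to the closed convex hull.

For $k=1$, (15) with $V$ constant gives $C_1\le d$, and (10) gives $C_2\le\alpha$.

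### C. Points of $\mathcal R$

Let $X_1$ be constant and let $V$ be a uniform bit. Take $U=A$, with $A,V,S$ independent, and set $X_2=(0,A)\oplus V(1,\dots,1)$. Then $V$ is independent of $(U,S,Y_1)$.

If $A=0$, then (2) gives $(0,\alpha,\alpha)$. If $A$ is uniform, it gives $(d,\alpha/m,\alpha/m)$. Hence $\mathcal R$ contains (5), $C_1=d$ and $C_2=\alpha$. The first choice also verifies (7). This proves Theorem 2. ∎

*Remark 2:* The inner bounds of [7] and [10], with no separate receiver state, also obey $R_2/\alpha+R_1/m\le1$ on this family. Those in which receiver 2 decodes both messages have $R_1+R_2\le\alpha$ by Lemma 1. The other one [10, Corollary 1] implies, with $\Omega=(U,V)$,

$$R_1\le I(X_1;Y_1,\Omega),\qquad R_2\le I(\Omega;Y_2)-I(\Omega;S)-I(\Omega;X_1|S).$$

Since $X_1$ is independent of $T$, the first bound is at most $H(A|\Omega,B)+I(\Omega;S|B)+I(\Omega;X_1|S)$. Lemma 1 with $n=1$ gives the claim.

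### D. Proof of Corollary 3

Identify $\mathbb F_2^{Ld}$ with the field $\mathbb F_q$, where $q=2^{Ld}$. Remove encoder 1 and give encoder 2 an additional input $Z\in\mathbb F_q$. During a burst let $T=(K,Z+KS)$, where $K$ is independent channel noise, uniform on $\mathbb F_q$. Everything else is unchanged.

The code of Appendix A still achieves $(d,\rho,\rho)$, with the primary codeword sent on $Z$. Lemma 1 and (7) still hold. Only (15) must be replaced, and for this we use the image-counting argument of Davoodi and Jafar [17].

Let $(Z,S)$ be any pair of random vectors in $\mathbb F_q^w$, independent of a uniform $K\in\mathbb F_q^w$. Put $D=Z+KS$ coordinatewise. We claim that

$$H(D|K)\ge H(S)-w.\tag{17}$$

Write $Z$ as a function of $S$ and a variable independent of $S$. Conditioning on that variable, we may assume that $Z$ is a function of $S$. Two values of $S$ that differ in $j$ coordinates then give the same $D$ with probability at most $q^{-j}$. The expected number of values that give the same $D$ as a fixed one is therefore at most

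$$\sum_{j=0}^w\binom wj(q-1)^jq^{-j}\le2^w.$$

By Jensen's inequality $H(S|D,K)\le w$, which proves (17).

Now condition on a pattern $b$ with $w$ bursts, and apply (17) given $(U,V)$. Since $H(S^k)=w\log q$,

$$I(U;Y_1^k|V)\le a_b+H(S^k)-H(S^k|U,V)+w.$$

Hence $\Psi_b\le a_b+r_b+w$. The mean of $w$ is $k/L$, so the argument of (16) gives (6) with $1/(Lm)$ added on the right. The proof of Corollary 1(b) now applies.

Finally, the region of [4] lies between the $(R_1,R_2)$ projections of $\mathcal R$ and $\mathcal M$. With Corollary 1(a), its worst-case factor is exactly two. ∎

## APPENDIX C: PROOF OF THEOREM 3

### A. The Bound

For a sequence of codes with vanishing error probability, put $I_t=\sum_iI(X_{2,i};Y_{t,i}|X_{1,i},S_i)$. Then $I_2-I_1\le n\Delta$ and $I_2\le n\log|\mathcal X_2|$. By Fano's inequality and memorylessness,

$$H(W_2|Y_1^n)\le H(W_2)\le I(W_2;Y_2^n|W_1,S^n)+o(n)\le I_2+o(n).\tag{18}$$

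Receiver 1 decodes $W_1$, so $H(X_1^n|Y_1^n)=o(n)$. By data processing, $H(W_2|X_1^n,X_2^n,S^n)\le H(W_2|Y_2^n)=o(n)$. Therefore

$$\begin{aligned}H(W_2|Y_1^n)&\le H(S^n,X_2^n|X_1^n,Y_1^n)+o(n)\\&\le nH(S)+\sum_iH(X_{2,i}|X_{1,i},S_i,Y_{1,i})+o(n)\\&\le nH(S)+n\log|\mathcal X_2|-I_1+o(n).\end{aligned}\tag{19}$$

Inequality (18) gives the first term of (9), and the sum of (18) and (19) gives the second.

### B. A Hashing Inequality

The usual hashing estimates lose an additive constant. To reach $\Delta=0$ we need a multiplicative estimate that holds for every input distribution.

*Lemma 2:* Let $4\le t\le\ell$. Let $X$ have any distribution on $\mathbb F_2^\ell$, and let $X'$ be its first $t$ bits. If $G$ is an independent uniform $t\times\ell$ binary matrix, then

$$H(GX|G)\ge(1-4/t)H(X').$$

*Proof:* Write $X$ as a function of $X'$ and a variable independent of $X'$, and condition on that variable. We may then assume that $X$ takes at most $N=2^t$ values and that $H(X)=H(X')$. Let $p$ be its distribution.

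Distinct values collide under $G$ with probability $1/N$. Using $\log(1+\sum_ju_j)\le\sum_j\log(1+u_j)$ for $u_j\ge0$, we get

$$\begin{aligned}H(X|GX,G)&=\sum_xp(x)\,\mathbb E\log\Big(1+\sum_{x'\ne x}1\{Gx'=Gx\}\frac{p(x')}{p(x)}\Big)\\&\le\frac1N\sum_x\sum_{x'\ne x}p(x)\log\Big(1+\frac{p(x')}{p(x)}\Big).\end{aligned}$$

At most $\sqrt N$ values $x'$ have $p(x')\ge N^{-1/2}$. For these the logarithm is at most $\log(1/p(x))$, so they contribute at most $\sqrt N\,H(X)$ to the double sum.

Let $\eta$ be the total probability of the other values. Then $H(X)\ge\eta t/2$. Each term with such an $x'$ is at most $p(x')\log e$, so these terms contribute at most $N\eta\log e$. Altogether,

$$H(X|GX,G)\le\Big(2^{-t/2}+\frac{2\log e}t\Big)H(X)\le\frac4tH(X).$$

Since $H(GX|G)=H(X)-H(X|GX,G)$, the lemma follows. ∎

### C. The Example

Let $t=\lfloor\min\{\ell,(\delta+\ell+h)/2\}\rfloor$, and let $S$ consist of $h$ uniform bits. If $t\le5$, constant outputs and $R=0$ suffice. Assume $t\ge6$.

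Let $X_2=X\in\mathbb F_2^\ell$, with first $t$ bits $X'$. Receiver 2 sees $S$, and sees $X'$ through an erasure channel with erasure probability $4/t$. Receiver 1 sees $(G,GX)$, where $G$ is a fresh uniform binary matrix with $t'=(t-\delta)^+$ rows.

Deleting at most $\delta$ rows lowers the entropy in Lemma 2 by at most $\delta$. Hence, for each state value $s$ and every input distribution,

$$I(X;Y_1|S=s)\ge(1-4/t)H(X'|S=s)-\delta=I(X;Y_2|S=s)-\delta.$$

Thus $\Delta\le\delta$.

By [9, Theorem 1] with a constant inner auxiliary variable, every $P_{V,X|S}$ achieves the secret rate

$$R=I(V;Y_2)-\max\{I(V;S),I(V;Y_1)\},$$

which is the rate of [8]. Take $X$ uniform and independent of $S$, and $V=(X',S)$. Then $I(V;Y_2)=h+t-4$ and $I(V;S)=h$.

Let $G''$ consist of the last $\ell-t$ columns of $G$. Its left kernel has expected size at most $1+2^{t'-(\ell-t)}$. The choice of $t$ ensures $t'-(\ell-t)\le h$. By Jensen's inequality,

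$$I(V;Y_1)\le t'-\mathbb E\operatorname{rank}G''\le\log(1+2^h)\le h+1.$$

Hence $R\ge t-5\ge\min\{\ell,(\delta+\ell+h)/2\}-6$. ∎
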